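# Data-driven stabilization of polynomial systems with near-optimal guaranteed cost using density functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider state feedback design for an unknown polynomial system from noisy data. Huang, Camlibel, Carloni and van Waarde gave sum of squares conditions under which one controller drives almost all initial states to zero, for every system compatible with the data. We strengthen their theorem under its own hypotheses, assuming in addition that its margin is at least quadratic at the origin. A hierarchy of convex programs then yields continuously differentiable static controllers that retain almost global convergence, are locally exponentially stabilizing, and have near-optimal cost. The benchmark is the smallest cost that any bounded causal strategy can guarantee when the parameters vary in time within the compatible set. On each compact set where this benchmark is finite, it is met to any accuracy, outside a system-dependent set of initial states of arbitrarily small measure. The benchmark cannot be lowered for uniformly bounded feedback, and the exceptional set cannot be removed in general. The main tool is a density inequality in which the running cost acts as an exponential growth rate.

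## 1 Introduction

Noisy measurements rarely single out one model. Direct data-driven control therefore looks for a controller that works for every model compatible with the measurements [3]. For polynomial systems, this has been done with sum of squares (SOS) programs based on structured Lyapunov functions [2, 4] or on density functions [1, 5]. Density functions [6] are attractive because the search for the density and the controller is jointly convex [7]. The design theorem of Huang, Camlibel, Carloni and van Waarde [1, Thm. 2] uses this fact to obtain convergence from almost all initial states. It asserts neither stability nor a performance bound, and its authors list optimal control as an open direction.

For a known model, cost can be optimized through densities [8, 9] or polynomial approximations of the value function [10]. The closest result is that of Korda, Henrion and Jones [9]. They obtain asymptotically optimal rational controllers for a discounted cost, assuming that optimal inputs can be approximated by Lipschitz feedbacks with regular densities. In the data-driven setting, the recent paper [11] computes best-case lower bounds on the cost when the input matrix is unknown and Lipschitz. The worst-case cost is a different object. It is the value of a differential game, and the corresponding Lyapunov inequality is not jointly convex in the value function and the controller.

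In this paper, we approach the worst-case cost through the inequality
$$
\nabla\cdot(\sigma f)\ \ge\ \nu\sigma L,
$$
imposed up to a small defect. Here $f$ is the closed-loop vector field, $L$ is the running cost, $\sigma$ is a density and $\nu$ is a large constant. The inequality is convex in $\sigma$ and the product of $\sigma$ with the controller. For $V=-\nu^{-1}\log\sigma$, it reads $\dot V+L\le\nu^{-1}\nabla\cdot f$.

We work under the hypotheses of [1, Thm. 2], with a margin that is at least quadratic at the origin. The contributions are:

1. SOS constraints that preserve almost global convergence and certify a cost bound, with an explicit estimate of the measure of the exceptional initial states (Theorem 2).
2. A proof that the resulting convex hierarchy reaches the optimal guaranteed cost against time-varying parameters, on compact sets where this cost is finite and outside sets of small measure (Theorems 3 and 4). Proposition 5 is a matching converse.

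These results go beyond earlier work in three respects:

(i) Relative to [1], the conclusion gains local exponential stability and near-optimality, without a second verification step.

(ii) Relative to [9, 10], the model is uncertain, and no regularity of optimal controls or of the value function is assumed. Our optimality statement is in measure, whereas that of [9] is in $L^1$.

(iii) The classical cost bound for densities can be arbitrarily conservative under uncertainty (Section 3). The new bound has no such gap in the limit.

Several ingredients are borrowed. Blending controllers by adding densities is due to Rantzer and Ceragioli [12]. The logarithmic transformation is standard in risk-sensitive control [15]. The proofs also use inf-convolution as in [13], the guide construction of [14], and the competitive property of logarithmic objectives [18]. Smooth approximation of semiconcave functions is studied in [19], and local consequences of almost global stability in [20].

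Section 2 sets up the problem and Section 3 reviews the existing approach. Section 4 states the results, Section 5 gives two examples, Section 6 contains the proofs, and Section 7 concludes.

## 2 Notation and problem formulation

### 2.1 Notation

We write $\|x\|$ for the Euclidean norm, $|X|$ for Lebesgue measure, $\nabla$ for the gradient and $\nabla\cdot$ for the divergence. Sets such as $\{x\mid W(x)\le r\}$ are abbreviated to $\{W\le r\}$. Scalar and vector polynomials in $x\in\mathbb R^n$ form the sets $\mathbb R[x]$ and $\mathbb R^m[x]$. A polynomial matrix is SOS if it equals $S^\top S$ for a polynomial matrix $S$. The letter $C$ denotes a constant that may change from line to line.

### 2.2 Problem formulation

The setting is that of [1]. The system is
$$
\dot x=A_{\rm true}F(x)+B_{\rm true}G(x)u+w,
$$
with state $x\in\mathbb R^n$ and input $u\in\mathbb R^m$. The polynomial vector $F$ and the polynomial matrix $G$ are known, and $F(0)=0$. We have finitely many samples $\dot x(t_i),x(t_i),u(t_i)$, whose noise satisfies $\sum_i\|w(t_i)\|^2\le\Phi_{11}$. Some entries of $(A_{\rm true},B_{\rm true})$ may be known.

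Let $\Sigma$ be the set of pairs $\theta=(A,B)$ that have these known entries and explain the samples within the noise bound. Put
$$
f_\theta(x,u):=AF(x)+BG(x)u .
$$
As in [1], the noise affects the data but not the closed loop, and the following assumption holds throughout.

**Assumption 1.** The matrix whose columns stack $F(x(t_i))$ and $G(x(t_i))u(t_i)$ has full row rank.

Then $\Sigma$ is a compact, possibly degenerate, ellipsoid. A *signal* is a measurable function $\theta:[0,\infty)\to\Sigma$. The constant signals are the compatible systems.

Fix $q\in\mathbb R[x]$ with $q(0)=0$ and $q(x)>0$ for $x\ne0$, and let
$$
L(x,u):=q(x)+\|u\|^2 .
$$
The *cost* of a trajectory of $\dot x=f_{\theta(t)}(x,u)$ is $\int_0^\infty L\,dt$, and is infinite in case of finite escape. Under the feedback $u=K(x)$, we denote the cost from $x_0$ by $J_K(x_0,\theta)$.

A *strategy* [17] maps signals to measurable inputs, so that signals agreeing almost everywhere on $[0,t]$ yield inputs agreeing almost everywhere on $[0,t]$.

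**Definition 1.** Let $J^*_M(x_0)$ be the infimum of the worst-case cost from $x_0$, over all strategies that keep $\|x(t)\|\le M$ and $\|u(t)\|\le M$ for all signals and times, with $\inf\varnothing=\infty$. The *optimal guaranteed cost* is $J^*:=\inf_{M>0}J_M^*$.

Every causal controller with well-defined trajectories gives a strategy, whether it is static, dynamic, discontinuous or adaptive. A strategy may even read $\theta(t)$ online. Time-varying parameters are natural here because a common Lyapunov function covers them as well. Note, however, that $J^*$ can exceed the minimax cost for constant parameters. For noise-free data, $J^*$ is the optimal cost of the true system over bounded trajectories and inputs.

**Problem 1.** Use convex optimization to find a static controller that drives almost all initial states of every compatible system to zero, and whose cost is close to $J^*$ or smaller.

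## 3 Connection to previous work

For a scalar function $a$, a vector function $c$, a polynomial $b$ and $\alpha>0$, define
$$
h_\theta[a,c]:=aAF+BGc,\qquad
g_\theta[a,c]:=b\,\nabla\cdot h_\theta[a,c]-\alpha\nabla b^\top h_\theta[a,c].
$$
Where $b>0$, we have $g_\theta=b^{\alpha+1}\nabla\cdot(b^{-\alpha}h_\theta)$. The hypotheses of [1, Thm. 2] provide $a_0,b,\beta\in\mathbb R[x]$, $c_0\in\mathbb R^m[x]$ and $\alpha>0$ with the following properties (see Section 4.1 for the last one).

- **(H1)** $a_0>0$ on $\mathbb R^n$, $b,\beta>0$ on $\mathbb R^n\setminus\{0\}$, and $c_0(0)=0$.
- **(H2)** $a_0F/(b^\alpha\|x\|)$ and $Gc_0/(b^\alpha\|x\|)$ are integrable on $\{\|x\|\ge1\}$.
- **(H3)** $g_\theta[a_0,c_0]\ge\beta/2$ on $\mathbb R^n$ for all $\theta\in\Sigma$.

That theorem concludes that $K_0:=c_0/a_0$ drives almost all initial states to zero for each $\theta\in\Sigma$. Our second standing assumption is the following.

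**Assumption 2.** (H1)–(H3) hold, and $\beta(x)\ge\hat\beta\|x\|^2$ near the origin for some $\hat\beta>0$.

All three examples in [1] use $\beta=10^{-4}\|x\|^2$. Two obstacles separate this result from Problem 1.

1. *The certificate does not control the cost.* Even for a scalar linear system, certified controllers can be arbitrarily expensive (Example 1).

2. *The classical cost bound is conservative under uncertainty.* Following [8, 9], one would fix a probability density $\psi$ of initial states, seek $\rho\ge0$ with $\nabla\cdot(\rho f_\theta)\ge\psi$ for all $\theta$, and bound the mean cost by $\int\rho L$. But integration along backward orbits shows that $\rho$ then dominates the occupation density of *every* compatible system.

   For example, take $\dot x_1=-x_1$ and $\dot x_2=\vartheta x_1-x_2$, with $|\vartheta|\le1$ and $q=\|x\|^2$. Let $\psi$ be uniform on $[1,1+d]\times[-d,d]$, where $0<d\le1$. Each trajectory satisfies $|x_2/x_1-\vartheta\log(1/x_1)|\le2d$ and spends one time unit in the strip $e^{-2}\le x_1\le e^{-1}$. Values of $\vartheta$ that are $5d$ apart therefore occupy disjoint parts of the strip. Hence $\int\rho L\ge2e^{-4}/(5d)$. This diverges as $d\to0$, although the actual costs stay bounded.

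The method below reads the cost from the logarithm of the density, so the contributions of different systems do not add up in this way.

## 4 Methodology

We first recall two algebraic tools and show that $K_0$ is locally stabilizing. We then give the design constraints, followed by the optimality results.

### 4.1 Inequalities that hold on the set $\Sigma$

Write $\Sigma=\{\hat\theta+\sum_{i=1}^\ell\xi_i\tilde\theta_i\mid\|\xi\|\le1\}$, where $\ell$ is the number of unknown entries. Formulas in terms of the data are given in [1]. A function that is affine in $\theta$ takes the form $g_\theta=\hat g+\tilde g^\top\xi$. Define
$$
\mathcal M(g):=\begin{bmatrix}\hat g&\tilde g^\top\\ \tilde g&\hat gI\end{bmatrix}.
$$
The specialized S-lemma of [1] states, in these coordinates, that
$$
g_\theta(x)>0\ \ \forall\theta\in\Sigma\quad\Longleftrightarrow\quad\mathcal M(g)(x)>0. \tag{1}
$$
Indeed, both sides mean $\hat g>\|\tilde g\|$.

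Up to a constant congruence, the matrix constraint of [1, Thm. 2] says that $\mathcal M(g[a_0,c_0])-\operatorname{diag}(\beta,0)$ is SOS. This gives $\hat g\ge\beta$ and $\|\tilde g\|^2\le\hat g(\hat g-\beta)\le(\hat g-\beta/2)^2$, and hence (H3).

Next, let $W$ be a positive definite quadratic form and let $0<r<R$. Denote by $\mathcal P_d$ the convex cone of matrices, of the size required by the context, of the form
$$
\epsilon I+S_0+(W-r)S_1+(R-W)S_2,
$$
where $\epsilon>0$ and the $S_i$ are SOS of degree at most $2d$. By the matrix Positivstellensatz of Scherer and Hol [16], a symmetric polynomial matrix is positive definite on $\{r\le W\le R\}$ if and only if it lies in $\mathcal P_d$ for some $d$. The required Archimedean condition holds because of the generator $R-W$.

### 4.2 Local stability

**Proposition 1.** *Under Assumptions 1 and 2, there exist $P>0$ and $r_0>0$ such that $W(x):=x^\top Px$ satisfies*
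$$
\nabla W^\top f_\theta(x,K_0(x))+L(x,K_0(x))\le-\|x\|^2\quad\text{on }\{W\le r_0\} \tag{2}
$$
*for all $\theta\in\Sigma$. One can take $W$ to be a multiple of the quadratic part of $b$.*

The proof is in Section 6.1. We fix $W$ and $r_0$ from now on. By (2), under $K_0$ and any signal, a trajectory with $W(x_0)\le r_0$ converges exponentially, has nonincreasing $W$, and costs at most $W(x_0)$.

### 4.3 Data-driven control design

Choose parameters $0<r\le r_0<R$ and $\bar u,\Lambda,\nu>0$, and an integer $d$. Let
$$
E:=\{W\le r\},\qquad\Omega:=\{r\le W\le R\}.
$$
The decision variables are $\omega\in\mathbb R$ and polynomials $a_1,v\in\mathbb R[x]$ and $c_1\in\mathbb R^m[x]$ of degree at most $2d$. Define
$$
s:=\omega+(R-W)^2a_1,\qquad a:=sa_0,\qquad c:=sc_0+(W-r)^2(R-W)^2c_1, \tag{3}
$$
$$
\sigma:=(R-W)a,\qquad
k_\theta:=\nabla\cdot\big((R-W)h_\theta[a,c]\big)-\nu(R-W)(aq+v)+e^{-\nu\Lambda}.
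$$
We impose the constraints
$$
\mathcal M(g[a,c]),\quad \mathcal M(k),\quad
\begin{bmatrix}v&c^\top\\c&aI\end{bmatrix},\quad
\bar u^2a-v,\quad 1-\sigma\quad\in\ \mathcal P_d. \tag{4}
$$
All five expressions are affine in the decision variables. Thus (4) is a semidefinite feasibility problem, and its size does not depend on the number of samples. A solution defines
$$
K:=\begin{cases}c/a&\text{on }\Omega,\\K_0&\text{elsewhere,}\end{cases}
\qquad\qquad V:=-\frac1\nu\log\sigma\quad\text{on }\Omega, \tag{5}
$$
with $V=\infty$ on $\{W=R\}$. Put $\underline q:=\min_\Omega q$ and $\bar L:=\max_\Omega q+\bar u^2$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For every solution of (4), the controller $K$ is continuously differentiable and has the following properties.*

*(i) The origin is locally exponentially stable, uniformly over all signals, and $J_K\le r$ on $E$.*

*(ii) For every constant $\theta\in\Sigma$, the trajectory from almost every $x_0\in\mathbb R^n$ tends to zero.*

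*(iii) Fix a signal $\theta$ and $\varepsilon>0$. For all $x_0\in\Omega$ with $V(x_0)+\varepsilon\le\Lambda$, except for a set of measure at most*
$$
\frac{(1+\nu\bar L)\,\Lambda\,|\Omega|}{\underline q\,(e^{\nu\varepsilon}-1)}, \tag{6}
$$
*the trajectory stays in $\{W<R\}$, tends to zero, and satisfies $J_K(x_0,\theta)\le V(x_0)+\varepsilon+r$.*

The proof is in Section 6.2. The bound (6) involves neither the degree $d$ nor any derivative of $K$.

### 4.4 Optimality

The next theorem shows that the certified cost $V$ can be brought down to $J^*$ while $\nu$ tends to infinity.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $X$ be compact, let $\lambda:X\to\mathbb R$ be continuous with $J^*<\lambda$, and let $\Lambda\ge\max_X\lambda$. For all sufficiently small $r$ and sufficiently large $R$, we have $X\subset\{W<R\}$ and there exist $\bar u$ and $\nu_0$ with the following property. For every $\nu\ge\nu_0$ and all sufficiently large $d$, the constraints (4) have a solution with $V<\lambda$ on $X\cap\Omega$.*

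To find a good solution without knowing $J^*$, we use the convex program
$$
\text{maximize }\int_{X\cap\Omega}\log\sigma\,dx\quad\text{subject to (4)}. \tag{7}
$$
This leads to the main result.

**Theorem 4.** *Let Assumptions 1 and 2 hold, let $J^*$ be finite on the compact set $X$, and let $\varepsilon,\delta>0$. There exist $r,R,\bar u,\Lambda$ such that (7) is feasible for all sufficiently large $\nu$ and, given $\nu$, all sufficiently large $d$. For these parameters, every feasible point whose objective is within $1$ of the supremum yields a continuously differentiable controller $K$ that has properties (i) and (ii) of Theorem 2 and satisfies*
$$
\big|\{x_0\in X\mid J_K(x_0,\theta)>J^*(x_0)+\varepsilon\}\big|\le\delta
\qquad\text{for every signal }\theta .
$$

The proofs are in Sections 6.4 and 6.5. The following converse is proved in Section 6.6.

**Proposition 5.** *Let Assumptions 1 and 2 hold, let $0\le\lambda<J^*(\bar x)$, and let $M>0$. There are a ball $\mathcal B$ around $\bar x$ and a finite set $\mathcal S$ of signals with the following property. For every locally Lipschitz feedback and every $x_0\in\mathcal B$, some signal in $\mathcal S$ makes the cost exceed $\lambda$, or makes $\|x\|$ or $\|u\|$ exceed $M$.*

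For each feedback, one signal therefore causes failure on at least the fraction $1/\#\mathcal S$ of $\mathcal B$. The same holds for any smaller ball.

Hence $J^*$ is the exact threshold for continuous cost budgets on a compact set. If a budget lies strictly above $J^*$, the gap is uniform by Lemma 6 below. Theorems 2 and 3 then meet the budget with fixed state and input bounds, outside sets whose measure decays exponentially in $\nu$. If a budget lies below $J^*$ at an interior point, the measure of failure cannot tend to zero under any fixed bounds.

**Remark 1.** If the data are informative for stabilization in the sense of [1], then $J^*$ is finite everywhere, so Theorem 4 applies to every compact set. Informativity provides a continuous feedback and a radially unbounded common strict Lyapunov function. On a compact sublevel set with $\{W<r_0\}$ removed, a smooth approximation of that feedback retains a uniform rate of decrease. It reaches $\{W\le r_0\}$ in bounded time, after which one applies $K_0$.

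### 4.5 Computational aspects

Assumption 2 enters only through (2) and the first constraint in (4). Suppose that only a linear feedback $K_0$ and a quadratic form $W$ satisfying (2) are known. Take $a_0=1$ and $c_0=K_0$, and omit that constraint. All statements other than almost global convergence remain valid, with the same proofs. In this regional version, no density denominator has to be chosen.

The convergence results are asymptotic. We give no bound on $d$, and the factor $e^{-\nu\Lambda}$ may cause poor numerical scaling. Theorem 2, however, applies at every feasible level.

## 5 Illustrative examples

Both examples are analytic. The first shows the role of the exponential weight, and the second shows that an exceptional set is unavoidable.

**Example 1.** Let $\dot x=\vartheta x+u$ with $|\vartheta|\le1$, and let $q=x^2$. For $a_0=1$, $b=x^2$, $\alpha=1$ and $c_0=-px$, we get $g_\theta=(p-\vartheta)x^2$. Thus every gain $p>1$ is certified by [1, Thm. 2]. Its worst-case cost is
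$$
\frac{1+p^2}{2(p-1)}\,x_0^2,
$$
which is unbounded over $p>1$. The choice $p=1+\sqrt2$ and the Riccati equation for $\vartheta=1$ show that $J^*(x_0)=(1+\sqrt2)x_0^2$.

Now take $\sigma=e^{-\nu px^2}$ and $u=-px$, leaving out the boundary factors in (3). Then
$$
\nabla\cdot(\sigma f_\theta)-\nu\sigma L=\sigma\big(\vartheta-p+\nu(p^2-2p\vartheta-1)x^2\big).
$$
Outside a fixed neighborhood of zero, this is positive for all $\vartheta$ and all large $\nu$ exactly when $p>1+\sqrt2$. This is the condition $V=px^2>J^*$.

**Example 2.** Let $\dot x=u$ in $\mathbb R^2$ be known exactly, with $F(x)=x$ and $G=I$. Assumption 2 holds with $a_0=1$, $b=\|x\|^2$, $c_0=-x$ and $\alpha=2$. Let $e_1=(1,0)$ and $H>0$. By the Weierstrass theorem, there is a polynomial $p$ with
$$
p\ge H\ \text{ on }\{\|x-e_1\|\le\tfrac14\},\qquad
|p|\le1\ \text{ on }\{\|x\|\le2,\ \|x-e_1\|\ge\tfrac12\}.
$$
Take $q=\|x\|^2(1+p^2)$. From the circle $\|x\|=2$, move at unit speed along the circle to $-2e_1$ and then straight to zero. This gives $J^*\le9(2\pi+2)<75$ on the circle.

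Let $K$ be any locally Lipschitz feedback that makes the origin asymptotically stable. If a trajectory from the circle fails to converge, its cost is infinite. Otherwise the flow contracts the circle uniformly to zero, so its winding number around $e_1$ changes. Some trajectory must then pass through $e_1$, at a cost of at least $\int2\sqrt q\,\|\dot x\|\,dt\ge3H/8$. Since $H$ is arbitrary, the exceptional set in Theorem 4 cannot be required to be empty, even for noise-free data.

## 6 Proofs

We use smooth cutoffs $0\le\psi_i\le1$ that equal one on $\{1/i\le\|x\|\le i\}$, vanish outside $\{1/(2i)<\|x\|<2i\}$, and satisfy $\|\nabla\psi_i\|\le C/\|x\|$ uniformly in $i$.

### 6.1 Proof of Proposition 1

Fix $\theta\in\Sigma$ and write $h_\theta[a_0,c_0]=Hx+O(\|x\|^2)$. By (H3), the field $Y:=b^{-\alpha}h_\theta[a_0,c_0]$ has positive divergence away from zero.

Suppose that $b^{-\alpha}$ is integrable near zero. By (H2), $\|Y\|/\|x\|$ is then integrable on $\mathbb R^n$, so
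$$
\int\psi_i\,\nabla\cdot Y=-\int\nabla\psi_i^\top Y\to0 .
$$
This contradicts Fatou's lemma. Hence $b^{-\alpha}$ is not integrable near zero. In particular $b(0)=0$, and $b=x^\top P_1x+O(\|x\|^3)$ with $P_1\ge0$.

Comparing quadratic terms in (H3) gives
$$
\operatorname{tr}(H)P_1-\alpha(P_1H+H^\top P_1)\ge\tfrac12\hat\beta I. \tag{8}
$$
The quadratic form on the left vanishes on $\ker P_1$, so $P_1>0$. Nonintegrability of $b^{-\alpha}$ now gives $2\alpha\ge n$.

Multiplying (8) by $P_1^{-1}$ and taking traces yields $(n-2\alpha)\operatorname{tr}H>0$. Thus $\operatorname{tr}H<0$, and (8) implies
$$
P_1H+H^\top P_1\le-\frac{\hat\beta}{2\alpha}I .
$$
Uniformly in $\theta$, we have $f_\theta(x,K_0(x))=Hx/a_0(0)+O(\|x\|^2)$ and $L(x,K_0(x))=O(\|x\|^2)$. A large multiple $P$ of $P_1$ and a small $r_0$ therefore satisfy (2). $\square$

### 6.2 Proof of Theorem 2

On $\Omega$, the last three constraints in (4) give $a>0$, $\|K\|^2\le v/a<\bar u^2$ and $0\le\sigma<1$. By (3), $K-K_0$ vanishes to second order on $\partial\Omega$. Hence $K$ is continuously differentiable, and (i) follows from (2).

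*Proof of (ii).* Fix $\theta\in\Sigma$ and write $f=f_\theta(\cdot,K(\cdot))$. Define
$$
\rho:=sa_0b^{-\alpha}\ \text{ on }\{0<W\le R\},\qquad
\rho:=\omega a_0b^{-\alpha}\ \text{ on }\{W>R\}.
$$
By (3), $\rho$ is continuously differentiable away from zero. Also $\omega>0$, because $s=\omega$ on $\{W=R\}$. The first constraint in (4), together with (1) and (H3), gives $\nabla\cdot(\rho f)>0$ on $\{W>r\}$.

Let $Z$ be the complement of the basin of attraction of the origin. It is a closed union of orbits, and it is disjoint from $E$. The compactly supported field $\psi_i\rho f$ is a scalar multiple of $f$, so its flow preserves $Z\cap\{\|x\|\le2i\}$. Differentiating the volume of this set along that flow gives $\int_Z\nabla\cdot(\psi_i\rho f)=0$. By (H2),
$$
\int_Z\psi_i\,\nabla\cdot(\rho f)=-\int_Z\rho\,\nabla\psi_i^\top f\to0 .
$$
Fatou's lemma yields $|Z|=0$.

*Proof of (iii).* Now let $f=f_{\theta(t)}(\cdot,K(\cdot))$. The second and third constraints in (4) imply
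$$
\nabla\cdot(\sigma f)\ge\nu\sigma L(x,K(x))-e^{-\nu\Lambda}\quad\text{on }\Omega. \tag{9}
$$
Consider $x_0\in\Omega$ with $\lambda:=V(x_0)+\varepsilon\le\Lambda$. Let $J(t)$ be the cost accumulated by time $t$, and let $D(t):=\det(\partial x(t)/\partial x_0)>0$. Liouville's formula gives $\frac{d}{dt}(\sigma D)=D\,\nabla\cdot(\sigma f)$ almost everywhere while the trajectory is in $\Omega$.

If the trajectory reaches $E$ with $J\le\lambda$ and without meeting $\{W=R\}$, the claim follows from (i). Let $\mathcal N$ be the set of remaining initial states.

For $x_0\in\mathcal N$, let $\tau(x_0)$ be the first time at which $J=\lambda$ or $W=R$. The trajectory stays in $\Omega$ until then, so $\tau\le\Lambda/\underline q$. Define
$$
\phi(t):=\sigma(x(t))\,D(t)\,\big(e^{-\nu J(t)}-e^{-\nu\lambda}\big).
$$
Then $\phi(\tau)=0$. Since $\lambda\ge\varepsilon$, we also have $\phi(0)\ge e^{-\nu\lambda}(e^{\nu\varepsilon}-1)$. The last factor of $\phi$ lies in $[0,1]$ on $[0,\tau]$, so (9) gives
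$$
\dot\phi\ge-D\big(\nu\sigma Le^{-\nu\lambda}+e^{-\nu\Lambda}\big)\ge-D(1+\nu\bar L)e^{-\nu\lambda}.
$$
Consequently,
$$
e^{\nu\varepsilon}-1\le(1+\nu\bar L)\int_0^{\tau(x_0)}D(t)\,dt .
$$
For each $t$, the flow maps $\{x_0\in\mathcal N\mid\tau(x_0)>t\}$ injectively into $\Omega$. The integral of $D(t)$ over this set is therefore at most $|\Omega|$. Integrating the last inequality over $\mathcal N$ proves (6). $\square$

### 6.3 Two lemmas on the optimal guaranteed cost

We will use the following consequence of the positive definiteness of $q$. A trajectory with $\|x\|\le M$ and cost at most $\lambda$ meets $\{W\le r/2\}$ before a time $T$ that depends only on $M$, $\lambda$ and $r$.

**Lemma 6.** *The function $J^*$ is upper semicontinuous. If $\lambda$ is continuous and $J^*<\lambda$ on a compact set $X$, then $J_M^*\le\lambda-4\mu$ on $X$ for some $M,\mu>0$.*

*Proof.* By compactness and monotonicity in $M$, it suffices to prove the following: if $J^*(\bar x)<\lambda'$, then $J^*_{M'}<\lambda'$ near $\bar x$ for some $M'$.

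Choose $0<r\le r_0$ and a bounded strategy whose cost from $\bar x$ is at most $\lambda'-3r$. Its trajectory first meets $\{W\le r/2\}$ at a time $\tau\le T$, which depends causally on the signal. From a nearby initial state, apply the same input until $\tau$, and apply $K_0$ afterwards.

By Grönwall's inequality, on a small enough neighborhood and for all signals, the state at time $\tau$ lies in $\{W\le r\}$ and the additional cost up to $\tau$ is at most $r$. The remaining cost is at most $r$. States and inputs are uniformly bounded. $\square$

**Lemma 7.** *Let $U$ be the lower semicontinuous envelope of $J_M^*$. Suppose that $U(y)<\infty$ and*
$$
U(z)\ge U(y)+\eta^\top(z-y)-C\|z-y\|^2\quad\forall z .
$$
*Then there exists $u$ with $\|u\|\le M$ such that $\eta^\top f_\theta(y,u)+L(y,u)\le0$ for all $\theta\in\Sigma$.*

*Proof.* Fix $\theta\in\Sigma$ and a small $\Delta>0$. Choose $y'$ with $\|y'-y\|\le\Delta^2$ and a strategy with bound $M$ whose worst-case cost from $y'$ is at most $U(y)+\Delta^2$.

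All signals that equal $\theta$ on $[0,\Delta]$ produce the same input on that interval, and the same state $z$ at time $\Delta$. The continuation is a strategy with bound $M$ from $z$. Therefore
$$
\int_0^\Delta L\,dt+U(z)\le U(y)+\Delta^2 .
$$
Let $u_\Delta$ be the mean input on $[0,\Delta]$. Since $f_\theta$ is affine in $u$ and $L$ is convex in $u$,
$$
z-y=\Delta f_\theta(y,u_\Delta)+O(\Delta^2),\qquad
\int_0^\Delta L\,dt\ge\Delta L(y,u_\Delta)-O(\Delta^2).
$$
Combining these relations with the hypothesis and letting $\Delta\to0$, we obtain
$$
\min_{\|u\|\le M}\big(\eta^\top f_\theta(y,u)+L(y,u)\big)\le0\quad\text{for every }\theta\in\Sigma .
$$
The expression is convex in $u$ and affine in $\theta$, and both variables range over compact convex sets. The minimax theorem gives one $u$ that works for all $\theta$. $\square$

### 6.4 Proof of Theorem 3

We approximate the optimal guaranteed cost by a minimum of finitely many smooth functions, each with its own controller. We then add the corresponding exponential densities.

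*Step 1: parameters.* Take $M$ and $\mu$ from Lemma 6, and put $\kappa:=\mu/\Lambda$ and $\Gamma:=1+(\Lambda+3)/r_0$. Choose:

- any $r<\mu/(2\Gamma)$, which implies $r<r_0$;
- any $R$ such that $W\le R-2$ on $\{\|x\|\le M+1\}\cup\{W\le r_0\}$, a set that contains $X$;
- any $\bar u>\max\{M,\max_\Omega\|K_0\|\}$.

*Step 2: regularization.* Let $C_1$ be a Lipschitz constant of $q$ and $f_\theta(\cdot,u)$ on $\{\|x\|\le M+1\}$, uniform over $\theta\in\Sigma$ and $\|u\|\le M$. Choose $\zeta\in(0,1]$ with $3C_1\zeta(1+\kappa)\le\kappa\underline q/2$, and let
$$
\varphi(z):=\zeta\log\big(1+\zeta^{-2}e^{(\Lambda+2)/\zeta}\|z\|^2\big).
$$
This function has bounded first and second derivatives. Moreover,
$$
\|\nabla\varphi(z)\|\,\|z\|\le2\zeta,\qquad\quad\varphi(z)\le\Lambda+2\ \Longrightarrow\ \|z\|\le\zeta. \tag{10}
$$
Let $U\ge0$ be as in Lemma 7. It vanishes at zero and is infinite outside $\{\|y\|\le M\}$. Define the Lipschitz function and the compact set
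$$
S(x):=\mu+(1+\kappa)\min_y\big(U(y)+\varphi(x-y)\big),\qquad
\mathcal K:=\{x\in\Omega\mid S(x)\le\Lambda+2\}.
$$
Taking $y=x$ shows that $S\le\lambda-2\mu$ on $X$. Hence $X\cap\Omega\subset\mathcal K$.

For $\bar x\in\mathcal K$, choose a minimizer $\bar y$. By (10), $\|\bar x-\bar y\|\le\zeta$, so $\|\bar x\|\le M+1$. Minimality of $\bar y$ gives the hypothesis of Lemma 7 with $\eta=\nabla\varphi(\bar x-\bar y)$. Let $u_{\bar x}$ be the resulting input. Moving from $\bar y$ to $\bar x$ and using (10), we get
$$
\eta^\top f_\theta(\bar x,u_{\bar x})+L(\bar x,u_{\bar x})\le3C_1\zeta\quad\forall\theta\in\Sigma .
$$
Define
$$
Q_{\bar x}(x):=\mu+(1+\kappa)\big(U(\bar y)+\varphi(x-\bar y)\big)+\|x-\bar x\|^2 .
$$
Then $Q_{\bar x}(x)\ge S(x)+\|x-\bar x\|^2$, with equality at $\bar x$. Since $L\ge\underline q$ on $\Omega$, at $x=\bar x$ we have
$$
\nabla Q_{\bar x}^\top f_\theta(x,u_{\bar x})+L(x,u_{\bar x})\le3C_1\zeta(1+\kappa)-\kappa\underline q\le-\kappa\underline q/2 .
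$$
The first and second derivatives of the functions $Q_{\bar x}$ are uniformly bounded on $\{W\le R\}$. Hence there is $\varrho>0$, independent of $\bar x$ and $\theta$, such that the left side is negative for all $x\in\Omega$ with $\|x-\bar x\|\le\varrho$.

*Step 3: a finite family.* Choose a finite net $x_1,\dots,x_N$ of $\mathcal K$, and write $Q_j:=Q_{x_j}$ and $K_j:\equiv u_{x_j}$. If the net is fine enough, then
$$
\min_{1\le j\le N}Q_j\le S+\min\{\mu,\varrho^2\}\quad\text{on }\mathcal K. \tag{11}
$$
Add the function $Q_0:=\Gamma W$, paired with the feedback $K_0$. Let $Q:=\min_{0\le j\le N}Q_j$. Then $Q\le\lambda-\mu$ on $X\cap\Omega$.

We claim that $x\in\Omega$ and $Q_j(x)=Q(x)\le\Lambda+2$ imply
$$
W(x)<R-1,\qquad W(x)>2r\ \text{ if }j\ge1,\qquad
\max_{\theta\in\Sigma}\big(\nabla Q_j^\top f_\theta(x,K_j)+L(x,K_j)\big)<0. \tag{12}
$$

- If $j=0$, then $W(x)<r_0$. The claim follows from (2) and $\Gamma\ge1$.
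- If $j\ge1$, then $S(x)\le Q_j(x)$. Thus $x\in\mathcal K$ and $W(x)\le R-2$. By (11), $\|x-x_j\|\le\varrho$, which gives the last inequality. Finally, $\Gamma W(x)\ge Q_j(x)\ge\mu$ gives $W(x)>2r$.

By compactness, there is $\gamma>0$ such that (12) holds, with its last expression at most $-\gamma$, whenever
$$
x\in\Omega,\qquad Q(x)\le\Lambda+2,\qquad Q_j(x)\le Q(x)+\gamma. \tag{13}
$$

*Step 4: the density.* Choose smooth functions $\chi_j$ with values in $[0,1]$ as follows. The function $\chi_0$ equals one on $\{W\le R-1\}$ and zero on $\{W\ge R-\frac12\}$. For $j\ge1$, the function $\chi_j$ equals $\chi_0$ on $\{W\ge2r\}$ and zero on $\{W\le\frac32r\}$. Put $w_j:=\chi_je^{-\nu Q_j}$ and $\omega:=e^{-\nu(\Lambda+1)}$, and set
$$
a:=a_0\Big(\omega+\sum_{j=0}^Nw_j\Big),\quad
c:=a_0\Big(\omega K_0+\sum_{j=0}^Nw_jK_j\Big),\quad
v:=a_0\Big(\omega\|K_0\|^2+\sum_{j=0}^Nw_j\|K_j\|^2\Big).
$$
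Because of the cutoffs, $a$ and $c$ have the form (3) with smooth $a_1$ and $c_1$. In the rest of the proof, constants do not depend on $\nu\ge1$, $x\in\Omega$ or $\theta\in\Sigma$.

Let $\pi$ be either of the weights $b^{-\alpha}a_0$ and $(R-W)a_0$. Define
$$
T_j:=\nabla\cdot\big(\pi w_jf_\theta(x,K_j)\big)-\nu\pi w_jL(x,K_j).
$$
The product rule gives
$$
T_j=e^{-\nu Q_j}\Big[-\nu\pi\chi_j\big(\nabla Q_j^\top f_\theta(x,K_j)+L(x,K_j)\big)+\nabla\cdot\big(\pi\chi_jf_\theta(x,K_j)\big)\Big].
$$
Thus $T_j\ge-C\nu e^{-\nu Q_j}$ always. Under (13), we have $\chi_j=1$ and $\pi$ is bounded away from zero, so $T_j\ge e^{-\nu Q_j}$ for large $\nu$.

If $Q(x)\le\Lambda+2$, a minimizing index satisfies (13). For large $\nu$, it follows that
$$
\sum_jT_j\ge e^{-\nu Q}\big(1-C\nu e^{-\nu\gamma}\big)>0 .
$$
If $Q(x)>\Lambda+2$, we use the general lower bound on each term. In both cases,
$$
\sum_jT_j\ge-C\nu e^{-\nu(\Lambda+2)}\quad\text{on }\Omega. \tag{14}
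$$

*Step 5: the constraints.* Using (14) with $\pi=b^{-\alpha}a_0$, together with $L\ge0$ and (H3), we obtain
$$
\frac{g_\theta[a,c]}{b^{\alpha+1}}\ge e^{-\nu(\Lambda+1)}\min_\Omega\frac{\beta}{2b^{\alpha+1}}-C\nu e^{-\nu(\Lambda+2)} .
$$
Using (14) with $\pi=(R-W)a_0$, we obtain
$$
k_\theta\ge e^{-\nu\Lambda}-C\nu e^{-\nu(\Lambda+1)} .
$$
Both right sides are positive for large $\nu$.

Since $Q\ge\min\{\Gamma r,\mu\}>0$ on $\Omega$, we also have $\sigma<1$ for large $\nu$. The Cauchy–Schwarz inequality gives $av\ge\|c\|^2$, and the choice of $\bar u$ gives $v<\bar u^2a$. After adding a small positive constant to $v$, all five expressions in (4) are positive definite on $\Omega$, by (1).

On $X\cap\Omega$, (12) gives $\sigma\ge a_0e^{-\nu Q}$. Hence $V\le\lambda-\mu+C/\nu<\lambda$ there for large $\nu$.

For fixed $\nu$, all these inequalities are strict and hold on compact sets. They persist when $a_1$, $c_1$ and $v$ are replaced by sufficiently close polynomial approximations in the $C^1$ norm on $\Omega$. The Positivstellensatz of Section 4.1 then gives (4) for all sufficiently large $d$. $\square$

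### 6.5 Proof of Theorem 4

By Lemma 6, $J^*$ is bounded and upper semicontinuous on $X$. The continuous functions
$$
x\mapsto\max_{y\in X}\big(J^*(y)-i\|x-y\|\big)+1/i
$$
therefore decrease to $J^*$ on $X$ as $i\to\infty$. Choose one of them, $\lambda$, such that $\lambda\le J^*+\varepsilon/4$ outside a set of measure $\delta/3$. Apply Theorem 3 with $\Lambda=\max_X\lambda+\varepsilon$ and $r\le\varepsilon/4$. Let $\sigma^\circ$ and $V^\circ$ belong to the resulting solution.

Let $\sigma$ and $V$ belong to a feasible point within $1$ of the supremum in (7), which is finite because $\sigma<1$. The midpoint of the two solutions is feasible, so
$$
\int_{X\cap\Omega}\log\Big(1+\frac{\sigma^\circ}{\sigma}\Big)dx\le1+|X|\log2 .
$$
The integrand is nonnegative and at least $\nu(V-V^\circ)$. Hence $V\le\lambda+\varepsilon/4$ on $X\cap\Omega$, outside a set of measure $4(1+|X|)/(\nu\varepsilon)$.

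Now apply Theorem 2(iii) with $\varepsilon/4$. For large $\nu$, the last exceptional set and the one in (6) each have measure at most $\delta/3$. At the points of $X\cap\Omega$ outside all three exceptional sets,
$$
J_K\le V+\varepsilon/4+r\le\lambda+3\varepsilon/4\le J^*+\varepsilon .
$$
On $X\cap E$, we have $J_K\le r\le\varepsilon$. The remaining claims follow from Theorem 2. $\square$

### 6.6 Proof of Proposition 5

Choose $0<r\le r_0$ with $\lambda+2r<J^*(\bar x)$, and let $T$ be as in Section 6.3. For small $\Delta>0$, let $\mathcal B$ be the ball of radius $\Delta$ around $\bar x$. Let $\mathcal S$ consist of the signals that take values in a fixed finite $\Delta$-net of $\Sigma$ and switch only at times $i\Delta\le T$.

Suppose that a feedback $K$ and a point $z_0\in\mathcal B$ respect the cost $\lambda$ and the bound $M$ for all signals in $\mathcal S$. We construct a bounded strategy from $\bar x$ with cost at most $\lambda+2r$, which is a contradiction.

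Following [14], the strategy simulates a guide $z$ that starts at $z_0$ and uses the feedback $K$. Let $x$ be the actual state and put $y:=x-z$. Let $p$ be the positive part of the accumulated cost of $x$ minus that of $z$. A subscript $i$ on $y$, $p$ or $z$ denotes its value at time $i\Delta$.

At time $i\Delta$, choose a saddle point $(u_i,\theta_i)$ of
$$
H_i(u,\theta):=y_i^\top f_\theta(z_i,u)+p_iL(z_i,u),\qquad\|u\|\le M,\quad\theta\in\Sigma .
$$
It exists because $H_i$ is convex in $u$ and affine in $\theta$. During the next interval, apply $u_i$ to the plant, and give the guide a net point within $\Delta$ of $\theta_i$ as its parameter. The guide's signal on $[0,T]$ extends to a member of $\mathcal S$, so the guide respects $\lambda$ and $M$.

Let $\Psi:=\|y\|^2+p^2$. As long as $\Psi\le1$, all quantities involved are bounded and Lipschitz, with constants independent of $K$ and $\Delta$. In the expression for $\dot\Psi$, replacing $x$ by $z$ in $f_\theta$ and $L$ causes an error of at most $C\Psi$. Freezing $y,p,z$ at time $i\Delta$ and replacing the net point by $\theta_i$ causes an error of at most $C\Delta$. By the saddle property,
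$$
\dot\Psi\le2\big(H_i(u_i,\theta(t))-H_i(K(z),\theta_i)\big)+C(\Psi+\Delta)\le C(\Psi+\Delta).
$$
For small $\Delta$, Grönwall's inequality gives $\Psi\le e^{CT}(\Delta^2+\Delta)<1$ on $[0,T]$, for every signal.

The guide meets $\{W\le r/2\}$ before time $T$. If $\Delta$ is small enough, then at that moment $W(x)\le r$ and $p\le r$. Switching to $K_0$ gives a bounded strategy with total cost at most $\lambda+2r$. $\square$

## 7 Conclusion

We have strengthened the density-based design theorem of [1] for certificates whose margin is at least quadratic at the origin. Such a certificate already implies local exponential stability. A convex program then modifies its controller on a compact annulus and preserves almost global convergence. On compact sets where the optimal guaranteed cost is finite, the resulting piecewise rational controllers attain that cost to any accuracy, outside sets of arbitrarily small measure.

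The benchmark allows the parameters to vary in time, and the exceptional set depends on the parameter signal. The corresponding minimax problem for constant parameters remains open here, as do degree bounds and well-conditioned numerical implementations.
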